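\documentclass{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\HH}{\mathbb H}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\dd}{\,\mathrm d}
\renewcommand{\Re}{\operatorname{Re}}

\title{\bf Necessary and sufficient conditions for the identifiability of multivariate Hawkes processes with inhibition along one realisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

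\begin{document}
\maketitle

\begin{abstract}
In a multivariate Hawkes process with inhibition, the intensity of a subprocess may vanish on whole intervals, and the effects of the events occurring in such an interval are only seen in aggregate. Bonnet, Martinez Herrera and Sangnier gave sufficient conditions for the intensity along a realisation to determine the parameters, when the kernels are exponential with one decay rate per receiving subprocess. In this paper, we determine exactly which interactions are identified on a finite time window, with no stability assumption and no bound on the inhibition. In the exponential model, the answer is Hall's matching condition for a graph built from the realisation. We then solve the same problem in the nonparametric model of all analytic kernels vanishing at infinity, where one more combinatorial condition appears. As a consequence, in dimension $d$, all the kernels acting on a subprocess are identified once every type of event has occurred in $d+1$ of its inter-event intervals. In the exponential model $d$ intervals suffice, and both numbers are optimal for $d\ge2$. For integrable kernels satisfying the usual spectral radius condition, identification occurs almost surely in finite time.
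\end{abstract}

\section{Introduction}

The Hawkes process \citep{Hawkes1971} describes events of several types whose rates of occurrence depend on the past through interaction functions, or kernels. Inhibition is modelled by letting the kernels be negative and taking the positive part of the resulting sum \citep{Bremaud1996}. Since the kernels are interpreted as the links of a network, for instance a network of neurons, it is important to know whether two different families of kernels can produce the same intensity.

Without inhibition, the effect of each event is visible in the intensity as soon as the event occurs. The positive part changes this, because the events that take place while an intensity is zero can only be seen later, all together. \citet{Bonnet2023} proved that the exponential model is nevertheless identifiable when the realisation contains certain favourable sequences of events. They checked these conditions on examples and suggested that they could be weakened. They also named two main limitations of their framework: the kernels are exponential, and the decay rate depends only on the receiving subprocess.

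In this paper, we replace their conditions by a necessary and sufficient one, and we remove both limitations as far as identifiability is concerned. We group the events into blocks, according to the periods during which a given intensity is zero. Almost surely, the set of identified kernels depends only on the number of events of each type in each block. We describe this set in the exponential model (Theorem~\ref{th:exp}) and in the model of all analytic kernels vanishing at infinity (Theorem~\ref{th:an}). The second model is infinite-dimensional, and yet finitely many events are enough to identify its kernels on the whole half-line.

Section~\ref{sec:model} sets out the model and discusses earlier results. Section~\ref{sec:main} contains the statements, followed by their consequences and by examples. Section~\ref{sec:disc} comments on their scope. The proofs are given in the appendices.

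\section{The multivariate Hawkes process}\label{sec:model}

\subsection{Definition}

Let $[d]=\{1,\dots,d\}$. We denote by $\cA$ the space of functions $h\colon[0,\infty)\to\RR$ that are real analytic, including at $0$, and tend to $0$ at infinity. It contains exponential kernels with arbitrary rates, Erlang kernels, the power laws $\alpha\beta(1+\beta t)^{-1-\gamma}$, Gaussian kernels centred at any lag, damped oscillations, and all their linear combinations.

We consider a point process $N=(N^1,\dots,N^d)$ on $(0,\infty)$, with empty history, whose conditional intensities are
\begin{equation}\label{eq:int}
\lambda^i(t)=\Big(\mu_i+\sum_{j=1}^d\sum_{T^j_k\le t}h_{ij}(t-T^j_k)\Big)^+ .
\end{equation}
Here $\mu_i>0$, $h_{ij}\in\cA$, and $(T^j_k)_{k\ge1}$ are the event times of $N^j$, also called events of type $j$. We write $N(t)$ for the total number of events in $(0,t]$ and $\Lambda^i(t)=\int_0^t\lambda^i(u)\dd u$. The kernels are bounded, so the total intensity is at most a constant times $1+N(t)$, and the process does not explode. The likelihood formula \citep[Proposition 7.3.III]{Daley2003} gives two facts:
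\begin{itemize}
\item[(P1)] for each $T>0$, given the number of events in $(0,T]$ and their successive types, the event times have a density;
\item[(P2)] almost surely, $\lambda^i(T_k^{i-})>0$ for every event $T^i_k$.
\end{itemize}

From now on we fix a subprocess $i$ and a horizon $T>0$. We study two models for $(\mu_i,h_{i1},\dots,h_{id})$. The \emph{analytic model} is $(0,\infty)\times\cA^d$. The \emph{exponential model} is its subset given by $h_{ij}(t)=\alpha_{ij}\e^{-\beta_it}$, with parameter
\[
\theta_i=(\mu_i,\alpha_{i1},\dots,\alpha_{id},\beta_i)\in(0,\infty)\times\RR^d\times(0,\infty).
\]

\begin{definition}
Given a realisation of $N$, a parameter of the model is \emph{equivalent} to the true one if the function it defines through Equation~\eqref{eq:int} equals $\lambda^i$ almost everywhere on $[0,T]$. A coordinate of the parameter is \emph{identified} if it has the same value for all equivalent parameters.
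\end{definition}

This is the notion of \citet{Bonnet2023}, restricted to a finite window. The competing parameter is allowed to depend on the realisation. What is identified on $[0,T]$ remains so on every longer window and in every submodel.

\subsection{Related work}\label{sec:related}

The closest result is Theorem~3.1 of \citet{Bonnet2023}. It asserts the identifiability of the exponential model when, almost surely, for all $i\neq j$, there are an event $\tau$ of type $j$ and an event $\tau_+>\tau$ of type $i$ such that
\begin{itemize}
\item[(C1)] $\lambda^i(\tau^-)>0$;
\item[(C2)] every event in $[\tau,\tau_+)$ has type $j$.
\end{itemize}
The proof also uses a second event of $N^i$, and that $\alpha_{i1},\dots,\alpha_{id}$ are not all zero. Its idea is to compare the intensity at two instants where it is positive, and Lemma~\ref{lem:block} below extends this idea.

\citet[Proposition 2.2]{Bonnet2024} prove the identifiability of linear marked exponential models, and refer to the theorem above for inhibition. \citet{Davis2026} treat truncated exponential kernels with positive amplitudes, by matching the jumps of the intensity. In a nonparametric setting, \citet[Proposition 2.3]{Sulem2024} show that the law of a stationary nonlinear Hawkes process determines its kernels when they have bounded support. For the positive part, their assumption reads $\|h_{ij}^-\|_\infty<\mu_i$, so that no single event can silence a subprocess. Their class of kernels is different from ours, and their statement concerns the law rather than one realisation. We are not aware of an earlier necessary and sufficient condition along a finite realisation.

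Several of our tools are classical in other fields. The combinatorial part rests on the theorem of \citet{Hall1935} and on the decomposition of \citet{Dulmage1958}. For the link between matchings and the rank of a generic matrix, see \citet{Edmonds1967}. Graph criteria of a similar nature govern the generic identifiability of linear networks \citep{Hendrickx2019}. Reducing convolution equations to their exponential solutions is the principle of the theory of mean-periodic functions \citep{Schwartz1947}. Locating the zeros of exponential sums through Kronecker's theorem and polygon inequalities is the method of \citet{Moreno1973}, and we combine it with the geometric mean of a polynomial studied by \citet{Mahler1962}.

\section{Identifiability}\label{sec:main}

\subsection{Introductory example}\label{sec:example}

Let $d=2$, $i=1$ and $h_{11}(t)=-A\e^{-t}$ with $A>\mu_1$, the other kernels being zero. Each event of type $1$ silences $N^1$ for a while. Suppose that the successive events have types $1,2,1,2$, that each event of type $2$ falls in the silent period started just before it, and that $\lambda^1$ is positive again before $T$. Condition (C1) then fails on $[0,T]$.

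Let $g_1,g_2\in\cA$ be the differences between the kernels of an equivalent parameter and the true ones. Let $a$ and $b$ be the lags within the two pairs of events. By analytic continuation, for large $t$,
\[
g_1(t)+g_2(t-a)=0,\qquad g_1(t)+g_2(t-b)=0 .
\]
Almost surely $a\ne b$, so $g_2$ is eventually periodic. As it is analytic and tends to zero, $g_2=0$, and then $g_1=0$. Four events thus identify both kernels.

Suppose now that the second silent period contains one more event of type $2$, at lag $c$. Eliminating $g_1$ gives $g_2(t-a)=g_2(t-b)+g_2(t-c)$. This is solved by $\Re\e^{-zt}$ whenever $\e^{az}=\e^{bz}+\e^{cz}$. We shall see that this equation almost surely has roots with positive real part, and that neither kernel is identified in the analytic model. Both are still identified in the exponential model.

\subsection{Blocks and matchings}

Let $n=N(T)$. Denote the event times by $t_1<\dots<t_n$ and their types by $m_1,\dots,m_n$, and set $t_0=0$ and $t_{n+1}=T$. On the \emph{gap} $(t_k,t_{k+1})$ we have $\lambda^i=\varphi_k^+$, where
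\[
\varphi_k(t)=\mu_i+\sum_{l=1}^kh_{im_l}(t-t_l),\qquad t\ge t_k .
\]
The gap is \emph{active} if $\varphi_k$ is positive somewhere on it, and \emph{silent} otherwise. Let $0=k_0<k_1<\dots<k_r$ be the indices of the active gaps. The \emph{blocks} are the sets of events
\[
B_b=\{k_{b-1}+1,\dots,k_b\},\qquad b=1,\dots,r .
\]
The events that follow the last active gap belong to no block. If $\lambda^i$ never vanishes, every event is a block by itself.

\begin{lemma}\label{lem:block}
Let $\mu'>0$ and $g_1,\dots,g_d\in\cA$, and set $\psi_k(t)=\sum_{l\le k}g_{m_l}(t-t_l)$. The parameter $(\mu',(h_{ij}+g_j)_j)$ is equivalent to the true one if and only if $\mu'=\mu_i$,
\begin{equation}\label{eq:block}
\sum_{l\in B_b}g_{m_l}(t-t_l)=0\qquad\text{for all } b\in\{1,\dots,r\}\text{ and } t\ge t_{k_b},
\end{equation}
and $\varphi_k+\psi_k\le0$ on every silent gap $(t_k,t_{k+1})$.
\end{lemma}

For $J\subset[d]$, let $\cB(J)$ be the set of blocks all of whose events have their type in $J$. For $S\subset J$, let $\Gamma_J(S)$ be the set of blocks of $\cB(J)$ in which $S$ \emph{occurs}, meaning that they contain an event with type in $S$.

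\begin{definition}
A \emph{matching} of $J$ is a choice of one event of each type $j\in J$, these events lying in distinct blocks of $\cB(J)$. The set $J$ is \emph{matchable} if it has a matching.

An event is \emph{admissible} for $J$ if it belongs to some matching of $J$. A non-empty set $S\subset J$ is \emph{tight} if $|\Gamma_J(S)|=|S|$. The set $J$ is \emph{rigid} if it is matchable and every type that belongs to a tight set has at most two admissible events.
\end{definition}

The empty set is matchable and rigid. By Hall's theorem, $J$ is matchable if and only if $|\Gamma_J(S)|\ge|S|$ for all $S\subset J$. In Section~\ref{sec:example}, the set $\{1,2\}$ is matchable and tight in both situations. Type $2$ has two admissible events in the first and three in the second.

Functions of the form $g_j(u)=v_j\e^{-zu}$ solve Equation~\eqref{eq:block} exactly when $M(z)v=0$, where $M(z)$ is the $r\times d$ matrix
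\[
M(z)_{bj}=\sum_{l\in B_b:\;m_l=j}\e^{zt_l},\qquad z\in\CC .
\]
We denote by $M^J(z)$ its submatrix with rows $\cB(J)$ and columns $J$, and by $\HH$ the half-plane $\{\Re z>0\}$. The next result explains the definition above.

\begin{proposition}\label{prop:rank}
Let $\beta>0$. Almost surely, the following holds for every $J\subset[d]$.
\begin{enumerate}
\item If $J$ is matchable, then $M^J(\beta)$ is injective. Otherwise, $M^J(z)$ is injective for no $z$.
\item If $J$ is rigid, then $M^J(z)$ is injective for all $z\in\HH$.
\item If $J$ is matchable but not rigid, then $M^J$ has a minor, not identically zero, with infinitely many zeros in $\HH$, and $M^J(z)$ is injective at none of these zeros.
\end{enumerate}
\end{proposition}

Lemma~\ref{lem:block} and Proposition~\ref{prop:rank} are proved in Appendices~\ref{app:block} and~\ref{app:rank}.

\subsection{Necessary and sufficient conditions}

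We can now state our two main results. They hold for every value of the true parameters.

\begin{theorem}[Exponential model]\label{th:exp}
Assume that $h_{ij}(t)=\alpha_{ij}\e^{-\beta_it}$ for all $j$, and let $T>0$. Almost surely, there is a matchable set $J_{\mathrm{mat}}$ that contains all the others, and in the exponential model:
\begin{enumerate}
\item $\mu_i$ is identified;
\item $\alpha_{ij}$ is identified if and only if $j\in J_{\mathrm{mat}}$;
\item $\beta_i$ is identified if and only if some block contains an event of a type $j$ with $\alpha_{ij}\ne0$.
\end{enumerate}
In particular, $\theta_i$ is identified if and only if $(\alpha_{ij})_j\neq0$ and one can choose $d$ events of distinct types in $d$ distinct blocks.
\end{theorem}

\begin{theorem}[Analytic model]\label{th:an}
Assume that all kernels belong to $\cA$, and let $T>0$. Almost surely, there is a rigid set $J_{\mathrm{rig}}$ that contains all the others, and in the analytic model:
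\begin{enumerate}
\item $\mu_i$ is identified;
\item $h_{ij}$ is identified if and only if $j\in J_{\mathrm{rig}}$.
\end{enumerate}
In particular, $(\mu_i,h_{i1},\dots,h_{id})$ is identified if and only if $[d]$ is rigid.
\end{theorem}

The proofs are in Appendices~\ref{app:exp} and~\ref{app:an}. When $j\notin J_{\mathrm{rig}}$, the equivalent parameter that we construct differs from the true one by finite sums of damped oscillations. The criterion is therefore the same in every submodel that is stable under adding such sums, for instance that of integrable analytic kernels.

\begin{remark}
Theorem~\ref{th:exp} contains the result of \citet{Bonnet2023}, with the two implicit requirements noted in Section~\ref{sec:related}. Take an integer $T$ larger than $T^i_2$ and than the times $\tau_+$. By (C1) and (P2), the gaps ending at $\tau$ and at $\tau_+$ are active. By (C2), each $j\ne i$ therefore has a block made only of events of type $j$. The block containing $T^i_1$ is different from these, so $[d]$ is matchable.
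\end{remark}

\subsection{On the identifiability conditions}

The blocks depend on the true intensity. However, the intensity is positive just before each event of $N^i$, which leads to a criterion that can be read from the data. With $T^i_0=0$, let $c_j$ be the number of intervals $[T^i_{k-1},T^i_k)$, with $T_k^i\le T$, that contain an event of type $j$.

\begin{corollary}\label{cor:count}
The following holds almost surely.
\begin{enumerate}
\item If $\min_jc_j\ge d+1$, then $(\mu_i,h_{i1},\dots,h_{id})$ is identified in the analytic model.
\item In the exponential model, if $\min_jc_j\ge d$ and $(\alpha_{ij})_j\ne0$, then $\theta_i$ is identified.
\end{enumerate}
\end{corollary}

On long windows, no condition on the order of the events remains. Let $J_\infty$ be the random set of types that have infinitely many events.

\begin{corollary}\label{cor:long}
\leavevmode
\begin{enumerate}
\item Almost surely, there is a finite $T$ such that, for all $i,j\in J_\infty$, the kernel $h_{ij}$ is identified on $[0,T]$ in the analytic model.
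\item If the kernels are integrable and the matrix $(\|h_{ij}^+\|_1)_{ij}$ has spectral radius less than $1$, then $J_\infty=[d]$ almost surely. All baselines and kernels are then identified in finite time.
\end{enumerate}
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:cor}. The spectral radius condition is the one that \citet{Bonnet2023} use for the existence and stationarity of the process. Under it, (C1) and (C2) can simply be dropped from the hypotheses.

\subsubsection{An example outside the scope of the earlier conditions}

Without stability, (C1) can fail on the whole half-line although the parameters are identified.

\begin{example}
Let $d=4$, $\mu_i=\beta_i=1$ for all $i$, and
\[
(\alpha_{ij})_{ij}=\begin{pmatrix}10&10&0&0\\10&10&0&0\\1&-1&0&0\\-1&1&0&0\end{pmatrix}.
\]
The process $N^1+N^2$ is a linear Hawkes process with kernel $20\e^{-t}$. Let $(s_k)$ be its event times, and let $\varepsilon_k$ be $1$ or $-1$ according to whether $s_k$ has type $1$ or $2$. Since $\lambda^1=\lambda^2$ is a function of $(s_k)$ only, the signs are independent and uniform given $(s_k)$. Given $(N^1,N^2)$, the processes $N^3$ and $N^4$ are Poisson, with intensities $(1+U)^+$ and $(1-U)^+$, where
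\[
U(t)=\sum_{s_k\le t}\varepsilon_k\e^{-(t-s_k)} .
\]

We first show that $J_\infty=[4]$. Clearly $1,2\in J_\infty$. Since $\lambda^3+\lambda^4\ge2$, symmetry shows that $\{\Lambda^3(\infty)=\infty\}$ has probability at least $1/2$ given $(s_k)$. Changing finitely many signs modifies $U$ by an integrable function, so this is a tail event and has probability $1$. The same holds for $\Lambda^4$. By Corollary~\ref{cor:long}, and since no row of $(\alpha_{ij})$ is zero, all parameters are almost surely identified in finite time.

We now turn to (C1). In the cluster representation of $N^1+N^2$ \citep{Hawkes1974}, keep only the children born within one time unit of their parent. Each immigrant then starts a Galton--Watson tree with Poisson offspring of mean $m=20(1-\e^{-1})>\e^2$. Almost surely one of these independent trees survives, and the size of its $p$-th generation is of order $m^p$. Hence
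\[
V(t)=\sum_{s_k\le t}\e^{-2(t-s_k)}\ge\e^{-2t}\,\#\{k:s_k\le t\}
\]
grows at least exponentially fast. The terms of $U(t)$ are bounded by $1$, so the Berry--Esseen inequality gives $\PP(|U(t)|<1\mid(s_k))\le CV(t)^{-1/2}$. It follows that $L=\int_0^\infty\mathbf 1_{|U(t)|<1}\dd t$ is almost surely finite.

Given $(N^1,N^2)$, the number of events $\tau$ of type $4$ with $\lambda^3(\tau^-)>0$ is Poisson with mean at most $2L$. With positive probability there is no such event, and (C1) is never met for $(i,j)=(3,4)$.
\end{example}

\subsubsection{An example where the conditions fail}

The thresholds of Corollary~\ref{cor:count} cannot be lowered when $d\ge2$.

\begin{example}
Let $i=1$ and $h_{11}(t)=-A\e^{-t}$ with $A>\mu_1$, the other kernels being zero. Fix $r\ge1$ and a large $T$. With positive probability, the realisation has the following form. There are $r+1$ events of type $1$, and the last one is so close to $T$ that the final gap is silent. Each of the first $r$ is followed, while $\lambda^1$ is still zero, by three events of each other type. There are no further events.

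In that case there are $r$ blocks, each containing every type, and $c_j=r$ for all $j$. If $r=d-1$, no non-empty set is matchable, so no $\alpha_{1j}$ is identified in the exponential model. If $r=d$, the only non-empty matchable set is $[d]$. It is tight, and type $2$ has $3d$ admissible events. Thus no $h_{1j}$ is identified in the analytic model.
\end{example}

\section{Discussion}\label{sec:disc}

We have characterised the interactions that are determined by an intensity along a finite realisation. The criteria do not involve the values of the event times. In terms of the counts $c_j$, passing from exponential kernels with a common rate to arbitrary analytic kernels costs a single inter-event interval.

Two limitations should be kept in mind. First, analyticity excludes non-zero kernels with bounded support. Some form of unique continuation is unavoidable for kernels on the half-line, since their values beyond $T$ do not enter the intensity on $[0,T]$. Second, as in \citet{Bonnet2023}, the results concern the map from parameters to intensities. The intensity itself is not observed, and we make no claim about the accuracy of estimators. Lower bounds on the singular values of $M(z)$ would be a natural first step in that direction.

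\appendix

\section{Proof of Lemma~\ref{lem:block}}\label{app:block}

\begin{proof}
Suppose that the two parameters are equivalent. On $(0,t_1)$ we get $\mu'=\mu_i$. By continuity, $(\varphi_k+\psi_k)^+=\varphi_k^+$ everywhere on $(t_k,t_{k+1})$. If this gap is silent, we obtain $\varphi_k+\psi_k\le0$ on it. If it is active, $\psi_k$ vanishes on an open interval where $\varphi_k>0$, hence on $[t_k,\infty)$ by analyticity. Equation~\eqref{eq:block} follows, since its left-hand side is $\psi_{k_b}-\psi_{k_{b-1}}$.

Conversely, summing Equation~\eqref{eq:block} over the first $b$ blocks gives $\psi_{k_b}=0$ on $[t_{k_b},\infty)$. The two intensities thus agree on the active gaps, and both vanish on the silent ones.
\end{proof}

\section{Proof of Proposition~\ref{prop:rank}}\label{app:rank}

We begin with some notation and two preliminary results. For a set $R$ of blocks and a set $S$ of types, let $M_{R,S}$ be the corresponding submatrix of $M$. When $|R|=|S|$, a \emph{transversal} of $(R,S)$ is a set $\pi$ of $|S|$ events, one in each block of $R$ and one of each type of $S$. Expanding the determinant gives
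\begin{equation}\label{eq:det}
\Delta_{R,S}(z):=\det M_{R,S}(z)=\sum_\pi\epsilon_\pi\exp\Big(z\sum_{l\in\pi}t_l\Big),\qquad\epsilon_\pi\in\{-1,1\},
\end{equation}
where the sum is over the transversals, and $\Delta_{\emptyset,\emptyset}=1$. We call the pair $(R,S)$ \emph{matched} if it has a transversal. A pair $(R,S)$, of any sizes, is \emph{overdetermined} if every non-empty $S'\subset S$ occurs in at least $|S'|+1$ blocks of $R$.

\begin{lemma}\label{lem:gen}
Let $\beta>0$. Almost surely:
\begin{itemize}
\item[(G1)] $t_1,\dots,t_n$ are linearly independent over $\mathbb Q$, so that the exponents in Equation~\eqref{eq:det} are distinct and $\Delta_{R,S}\not\equiv0$ exactly when $(R,S)$ is matched;
\item[(G2)] $\Delta_{R,S}(\beta)\ne0$ for every matched pair;
\item[(G3)] if $(R,S)$ and $(R',S')$ are matched and $R\cap R'=\emptyset$, then $\Delta_{R,S}$ and $\Delta_{R',S'}$ have no common zero in $\CC\setminus\{0\}$;
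\item[(G4)] if $(R,S)$ is overdetermined, then $M_{R,S}(z)$ is injective for every $z\in\CC\setminus\{0\}$.
\end{itemize}
\end{lemma}

\begin{proof}
There are countably many possible values of $(n,m_1,\dots,m_n,k_1,\dots,k_r)$. By (P1), it is enough to fix one of them and to prove each property for Lebesgue-almost every $\mathbf t=(t_1,\dots,t_n)\in\RR^n$. Taking the union of the exceptional sets then accounts for the dependence of the blocks on $\mathbf t$.

Property (G1) excludes countably many hyperplanes. For a fixed $z\ne0$ and a matched pair, the right-hand side of Equation~\eqref{eq:det} is a non-trivial combination of distinct exponential functions of $\mathbf t$. It is thus a non-zero analytic function of $\mathbf t$, and vanishes only on a null set. This proves (G2).

For (G3), the exceptional set is the projection of a $\sigma$-compact set, so it is measurable. Fix rationally independent values for the times in the blocks of $R$. Then $\Delta_{R,S}$ has countably many zeros. For each of its zeros $z\neq0$, the quantity $\Delta_{R',S'}(z)$ depends only on the remaining times, and is non-zero for almost all of them. Fubini's theorem concludes.

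For (G4), we use the following fact: the zero set of a real analytic map, on a second countable analytic manifold, is a countable union of submanifolds. To see it, argue by induction on the dimension, in a connected chart. If the map is not identically zero, choose a real component $f\not\equiv0$. Every zero of $f$ has finite order, so it lies in one of the hypersurfaces $\{\partial^af=0,\ \nabla\partial^af\ne0\}$, where $a$ is a multi-index. The induction hypothesis applies to the restriction of the map to each of them.

Suppose now that $M_{R,S}(z)v=0$, with $z\ne0$ and $v\neq0$. Let $S'$ be the support of $v$ and $s=|S'|$. Let $R'$ be the set of blocks of $R$ in which $S'$ occurs, so that $q=|R'|\ge s+1$. There are finitely many choices of $S'$, and we fix one. Normalise the first non-zero coordinate of $v$ to be $1$, and gather $z$ and the other non-zero coordinates in a vector $w\in(\CC\setminus\{0\})^s$. Then $(\mathbf t,w)$ is a zero of the map $F\colon\RR^n\times(\CC\setminus\{0\})^s\to\CC^q$ with components
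\[
F_B(\mathbf t,w)=\sum_{l\in B:\;m_l\in S'}v_{m_l}\e^{zt_l},\qquad B\in R' .
\]
It remains to show that every submanifold $X\subset\{F=0\}$ has a null projection on $\RR^n$.

Fix a point of $X$. As $F$ is holomorphic in $w$, its derivative $\partial_wF$ is a complex $q\times s$ matrix. Since $q>s$, there is a non-zero $\xi\in\CC^q$ with $\xi^\top\partial_wF=0$. Every vector $(\dot{\mathbf t},\dot w)$ tangent to $X$ is annihilated by the differential of $F$, and so satisfies
\[
0=\xi^\top(\partial_{\mathbf t}F)\,\dot{\mathbf t}
=\sum_{B\in R'}\ \sum_{l\in B:\;m_l\in S'}\xi_B\,z\,v_{m_l}\e^{zt_l}\,\dot t_l .
\]
The blocks are disjoint, so each $\dot t_l$ appears at most once, and at least one coefficient is non-zero. Hence $\dot{\mathbf t}$ lies in a proper subspace of $\RR^n$. Every point of $X$ is therefore critical for the projection, and Sard's theorem concludes.
\end{proof}

\begin{lemma}\label{lem:zeros}
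Assume (G1) and let $(R,S)$ be matched. For $j\in S$, let $E_j$ be the set of events of type $j$ that belong to some transversal of $(R,S)$. If $|E_j|\le2$ for all $j\in S$, then $\Delta_{R,S}$ has no zero in $\HH$. Otherwise, it has infinitely many.
\end{lemma}

\begin{proof}
Suppose first that $|E_j|\le2$ for all $j$. Consider the bipartite multigraph on $R$ and $S$ in which each event of $\bigcup_jE_j$ joins its block to its type. If a vertex has degree one, its edge belongs to every transversal, so the other endpoint also has degree one. Remove these isolated edges. There remain as many blocks as types, all of degree at least two, and the types have degree exactly two. By counting edges, the blocks have degree two as well. Each component of the graph is thus a single edge or a cycle, possibly of length two.

Deleting the events outside $\bigcup_jE_j$ does not change Equation~\eqref{eq:det}, so $\Delta_{R,S}$ factorises over the components, up to sign. A single edge contributes an exponential. A cycle has two perfect matchings and contributes $\pm\e^{za}\pm\e^{za'}$, with $a\ne a'$ by (G1). None of these factors vanishes on $\HH$.

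Suppose now that $|E_j|\ge3$ for some $j$. Let $P(x)=\sum_\pi\epsilon_\pi\prod_{l\in\pi}x_l$, so that $\Delta_{R,S}(z)=P(\e^{zt_1},\dots,\e^{zt_n})$. Fix $0<\sigma<(\log2)/(dT)$, and consider the torus
\[
\mathbb T=\{x\in\CC^n:|x_l|=\e^{\sigma t_l}\text{ for all }l\}.
\]
On $\mathbb T$, each term of $P$ has a constant modulus, which belongs to $[1,2)$. We claim that $P$ vanishes somewhere on $\mathbb T$.

For a non-zero polynomial $Q$, let $\mathcal M(Q)$ be the exponential of the mean of $\log|Q|$ over $\mathbb T$. If $Q$ has degree at most one in each variable, then:
\begin{itemize}
\item[(a)] $\mathcal M(Q)$ is at least the modulus of each term of $Q$;
\item[(b)] if $Q$ has no zero on $\mathbb T$, then $\mathcal M(Q)$ equals the modulus of one of its terms.
\end{itemize}
Both facts follow by induction on the number of variables. Write $Q=x_nQ'+Q''$, where $Q'$ and $Q''$ do not involve $x_n$. By Jensen's formula, the mean of $\log|Q|$ in $x_n$ is $\log\max(|x_nQ'|,|Q''|)$, which gives (a). If $Q$ has no zero on $\mathbb T$, then $|x_nQ'|\neq|Q''|$ everywhere on $\mathbb T$. By connectedness, the same one of $x_nQ'$ and $Q''$ is everywhere larger in modulus. That one has no zero and has the same value of $\mathcal M$ as $Q$, which gives (b).

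Each transversal contains exactly one event of $E_j$. Hence $P=\sum_{l\in E_j}x_lQ_l$, where the $Q_l$ are non-zero polynomials that do not involve the variables indexed by $E_j$. Assume that $P$ has no zero on $\mathbb T$. The arguments of these variables can be chosen freely, so the numbers $|x_lQ_l|$ are never the side lengths of a closed polygon, even a degenerate one. At each point of $\mathbb T$, one of them therefore exceeds the sum of the others. By connectedness, its index $l_0$ is the same at all points. Taking two other indices $l_1,l_2\in E_j$, we get on $\mathbb T$
\[
|x_{l_0}Q_{l_0}|>|x_{l_1}Q_{l_1}|+|x_{l_2}Q_{l_2}|\ge2\,|x_{l_1}Q_{l_1}|^{1/2}\,|x_{l_2}Q_{l_2}|^{1/2}.
\]
By (a), it follows that $\mathcal M(x_{l_0}Q_{l_0})\ge2$. But $x_{l_0}Q_{l_0}$ has no zero on $\mathbb T$, so (b) gives $\mathcal M(x_{l_0}Q_{l_0})<2$. This contradiction proves the claim.

There are thus $\omega_1,\dots,\omega_n$ of modulus one such that $f(z)=P(\omega_1\e^{zt_1},\dots,\omega_n\e^{zt_n})$ vanishes at $\sigma$. By (G1), $f\not\equiv0$, and Kronecker's theorem provides real numbers $y_p$ such that $\e^{\ii y_pt_l}\to\omega_l$ for all $l$. Then $\Delta_{R,S}(\cdot+\ii y_p)\to f$ locally uniformly. By Hurwitz's theorem, $\Delta_{R,S}$ has zeros whose real parts are arbitrarily close to $\sigma$. Since $\sigma$ is arbitrary in an open interval of positive numbers, there are infinitely many zeros in $\HH$.
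\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rank}]
A matching of $J$ is a transversal of $(R,J)$ for some $R\subset\cB(J)$. If there is one, $M^J(\beta)$ is injective by (G2). If there is none, Hall's theorem gives $S\subset J$ with $|\Gamma_J(S)|<|S|$. The columns of $M^J(z)$ indexed by $S$ are then supported on fewer than $|S|$ rows, so they are linearly dependent. This proves the first point.

Let $J$ be matchable. If $S$ and $S'$ are tight, then
\[
|\Gamma_J(S\cup S')|\le|\Gamma_J(S)|+|\Gamma_J(S')|-|\Gamma_J(S\cap S')|\le|S|+|S'|-|S\cap S'|,
\]
so $S\cup S'$ is tight. Let now $S$ be the union of all tight sets, possibly empty, and let $R=\Gamma_J(S)$. Then $|R|=|S|$. For every non-empty $S'\subset J\setminus S$, the set $S\cup S'$ is not tight, so $S'$ occurs in at least $|S'|+1$ blocks of $\cB(J)\setminus R$. In other words, $(\cB(J)\setminus R,\,J\setminus S)$ is overdetermined. This has two consequences.

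First, $S$ does not occur in the blocks of $\cB(J)\setminus R$. By (G4), for $z\ne0$, every vector of $\ker M^J(z)$ vanishes on $J\setminus S$. Hence $M^J(z)$ is injective if and only if $\Delta_{R,S}(z)\ne0$.

Second, by Hall's theorem, every transversal of $(R,S)$ extends to a matching of $J$. Conversely, every matching of $J$ restricts to a transversal of $(R,S)$. So $(R,S)$ is matched and, for $j\in S$, the set $E_j$ of Lemma~\ref{lem:zeros} is the set of admissible events of type $j$. That lemma now gives the last two points.
\end{proof}

\section{Proof of Theorem~\ref{th:exp}}\label{app:exp}

The following lemma relates the kernels of $M$ and $M^J$. It is used for both theorems.

\begin{lemma}\label{lem:ext}
Assume (G4) and let $J\subset[d]$. At least one of the following holds.
\begin{itemize}
\item[(i)] There is a matched pair $(R,S)$, with $R\cap\cB(J)=\emptyset$, such that whenever $\Delta_{R,S}(z)\ne0$, every vector of $\ker M^J(z)$ is the restriction to $J$ of a vector of $\ker M(z)$.
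\item[(ii)] There is a non-empty set $S\subset[d]\setminus J$ such that, for all $z\ne0$, every vector of $\ker M(z)$ that vanishes on $J$ also vanishes on $S$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $K=[d]\setminus J$, and let $R$ be the set of blocks in which $K$ occurs, that is, the complement of $\cB(J)$.

Suppose that $(R,S)$ is matched for some $S\subset K$, and that $\Delta_{R,S}(z)\neq0$. Given $u\in\ker M^J(z)$, define $v=u$ on $J$, $v=0$ on $K\setminus S$, and $v=-M_{R,S}(z)^{-1}M_{R,J}(z)u$ on $S$. Then $M(z)v=0$, so (i) holds.

Otherwise, by Hall's theorem, there is $R'\subset R$ such that the set $S$ of types of $K$ occurring in $R'$ satisfies $|S|<|R'|$. Choose $R'$ minimal for inclusion. It is non-empty, and so is $S$. Let $S'\subset S$ be non-empty. The blocks of $R'$ in which $S'$ does not occur form a proper subset of $R'$, and their types in $K$ belong to $S\setminus S'$. By minimality, there are at most $|S|-|S'|$ of them. Thus $S'$ occurs in at least $|R'|-|S|+|S'|\ge|S'|+1$ blocks of $R'$, and $(R',S)$ is overdetermined. If $v\in\ker M(z)$ vanishes on $J$, then $M_{R',S}(z)(v_j)_{j\in S}=0$, and (G4) gives (ii).
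\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exp}]
Write $\beta=\beta_i$ and $\alpha=(\alpha_{ij})_j$. The baseline is identified by Lemma~\ref{lem:block}. Besides Lemma~\ref{lem:gen}, we use two almost sure properties:
\begin{itemize}
\item $(M(\beta)\alpha)_b\ne0$ for every block $B_b$ that contains an event $l$ with $\alpha_{im_l}\ne0$;
\item $\varphi_k(t_{k+1})\ne0$ for $0\le k\le n$.
\end{itemize}
They are proved as (G2). Indeed, each of these quantities is an analytic function of $\mathbf t\in\RR^n$ that is not identically zero. For the second one, let $t_1,\dots,t_k$ tend to $-\infty$.

On a silent gap, $\varphi_k$ has the form $\mu_i-C\e^{-\beta t}$ with $C>0$, so it is increasing. By the second property, it is negative on the closure of the gap. The inequalities in Lemma~\ref{lem:block} are therefore satisfied by all $(\mu_i,\alpha',\beta')$ close enough to $\theta_i$. As for Equation~\eqref{eq:block}, it becomes
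\begin{equation}\label{eq:expblock}
\e^{-\beta't}M(\beta')\alpha'=\e^{-\beta t}M(\beta)\alpha\qquad\text{for all }t .
\end{equation}
We distinguish two cases.
\begin{itemize}
\item Some block contains an event $l$ with $\alpha_{im_l}\ne0$. Then $M(\beta)\alpha\ne0$, so Equation~\eqref{eq:expblock} holds if and only if $\beta'=\beta$ and $\alpha'-\alpha\in\ker M(\beta)$. In particular, $\beta_i$ is identified.
\item There is no such block. Then $\varphi_k\equiv\mu_i$ for all $k\le k_r$, so every block is a single event. Equation~\eqref{eq:expblock} then says that $\alpha'_j=0$ for each type $j$ occurring in a block. This is again equivalent to $\alpha'-\alpha\in\ker M(\beta)$, now with no constraint on $\beta'$. Taking $\alpha'=\alpha$ and $\beta'$ close to $\beta$ shows that $\beta_i$ is not identified.
\end{itemize}
In both cases, every equivalent parameter satisfies $\alpha'-\alpha\in\ker M(\beta)$, and $(\mu_i,\alpha+v,\beta)$ is equivalent for every small real $v\in\ker M(\beta)$. Since $M(\beta)$ is a real matrix, $\alpha_{ij}$ is identified exactly when $j$ belongs to
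\[
J=\{j:v_j=0\text{ for all }v\in\ker M(\beta)\}.
\]

For any set $J'$, the restriction to $J'$ of a vector of $\ker M(\beta)$ belongs to $\ker M^{J'}(\beta)$. By Proposition~\ref{prop:rank}, every matchable set is thus contained in $J$.

It remains to see that $J$ is matchable. Alternative (ii) of Lemma~\ref{lem:ext} contradicts the definition of $J$, so (i) holds. By (G2), every vector of $\ker M^J(\beta)$ extends to a vector of $\ker M(\beta)$, and is therefore zero. Proposition~\ref{prop:rank} shows that $J$ is matchable, and we take $J_{\mathrm{mat}}=J$.

Finally, if $[d]$ is matchable, every type occurs in a block, so the condition for $\beta_i$ reduces to $\alpha\ne0$.
\end{proof}

\section{Proof of Theorem~\ref{th:an}}\label{app:an}

We first show that Equation~\eqref{eq:block} has no non-zero solution in $\cA$ unless it has a decaying exponential one. We use two classical results.
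\begin{itemize}
\item Lindel\"of's theorem: an entire function that is the quotient of two entire functions of exponential type is of exponential type \citep[Lecture 2]{Levin1996}.
\item The Paley--Wiener theorem: an entire function of exponential type that is square integrable on $\RR$ is the Fourier transform of a compactly supported square integrable function \citep[Theorem 19.3]{Rudin1987}.
\end{itemize}

\begin{lemma}\label{lem:laplace}
Suppose that $M^J(z)$ is injective for all $z\in\HH$. If $g_1,\dots,g_d\in\cA$ satisfy Equation~\eqref{eq:block}, then $g_j=0$ for all $j\in J$.
\end{lemma}

\begin{proof}
Extend each $g_j$ by zero on $(-\infty,0)$. The function $L_j(z)=\int_0^\infty\e^{zu}g_j(u)\dd u$ is holomorphic on $\{\Re z<0\}$. For $B_b\in\cB(J)$, the function $f_b(t)=\sum_{l\in B_b}g_{m_l}(t-t_l)$ is bounded and supported in $[0,T]$, and
\[
\sum_{j\in J}M(z)_{bj}L_j(z)=\int_0^T\e^{zt}f_b(t)\dd t,\qquad\Re z<0 .
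\]
The right-hand side and the entries of $M$ are entire functions of exponential type. Fix $j\in J$. By Cramer's rule, for each minor $\Delta$ of $M^J$ of order $|J|$, the product $\Delta L_j$ coincides on $\{\Re z<0\}$ with an entire function of exponential type. One of these minors is not identically zero. Hence $L_j$ extends meromorphically to $\CC$, and all these identities extend with it.

At each point of $\HH$ one of the minors is non-zero, so $L_j$ has no pole in $\HH$. Since $g_j$ tends to $0$ at infinity, for every real $y$,
\[
\eta\,|L_j(-\eta+\ii y)|\le\eta\int_0^\infty\e^{-\eta u}|g_j(u)|\dd u\longrightarrow0\qquad\text{as }\eta\downarrow0 .
\]
There is thus no pole on the imaginary axis either. So $L_j$ is entire, and it is of exponential type by Lindel\"of's theorem.

On the real line, $y\mapsto L_j(-1+\ii y)$ is the Fourier transform of the square integrable function $\e^{-u}g_j(u)$. By the Paley--Wiener theorem, $g_j$ has compact support. As it is analytic on $[0,\infty)$, it is zero.
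\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:an}]
We work on the almost sure event of Lemma~\ref{lem:gen} and Proposition~\ref{prop:rank}, with $\beta=1$ for instance. The baseline is identified by Lemma~\ref{lem:block}. Let $I$ be the set of types $j$ such that $h_{ij}$ is identified. Let $J$ be the set of types $j$ such that
\[
Z_j=\{z\in\HH:v_j\ne0\text{ for some }v\in\ker M(z)\}
\]
is finite. We prove that every rigid set is contained in $I$, that $J$ is rigid, and that $I\subset J$. It follows that $I=J$ is a rigid set containing all the others.

\medskip\noindent\emph{Step 1: every rigid set is contained in $I$.} This follows from Lemma~\ref{lem:block}, the second point of Proposition~\ref{prop:rank} and Lemma~\ref{lem:laplace}.

\medskip\noindent\emph{Step 2: $J$ is rigid.} The set $Z=\bigcup_{j\in J}Z_j$ is finite, and for $z\in\HH\setminus Z$ all vectors of $\ker M(z)$ vanish on $J$. Alternative (ii) of Lemma~\ref{lem:ext} would give a type $j\notin J$ with $Z_j\subset Z$, which is impossible. So (i) holds, with a matched pair $(R,S)$ such that $R\cap\cB(J)=\emptyset$.

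Assume that $J$ is not rigid. Then there are infinitely many $z\in\HH$ such that $M^J(z)$ is not injective and $\Delta_{R,S}(z)\ne0$. If $J$ is not matchable, this follows from the first point of Proposition~\ref{prop:rank} and (G1). If $J$ is matchable, it follows from the third point and (G3), since the two minors use disjoint sets of rows. By (i), for each such $z$ there is a vector of $\ker M(z)$ that does not vanish on $J$. All these points then belong to $Z$, a contradiction.

\medskip\noindent\emph{Step 3: $I\subset J$.} Let $j\notin J$. Choose distinct points $z_1,z_2,\dots$ in $Z_j$, no two of them conjugate, and vectors $v^p\in\ker M(z_p)$ with $v^p_j=1$. The functions
\[
g^p_m(u)=\Re\big(v^p_m\e^{-z_pu}\big),\qquad m\in[d],
\]
belong to $\cA$, and each $g^p=(g^p_m)_m$ solves Equation~\eqref{eq:block}. Moreover, the components $g^p_j(u)=\Re\e^{-z_pu}$, $p\geq1$, are linearly independent.

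We must also keep the silent gaps silent, although $\varphi_k$ may touch zero there. Each $\varphi_k$ is analytic on $[t_k,\infty)$ and tends to $\mu_i>0$. It thus has finitely many zeros in $[t_k,t_{k+1}]$, each of finite order. Let $q$ be the sum of these orders over all silent gaps.

Let $g$ be a real linear combination of $g^1,\dots,g^{q+1}$, and define $\psi_k$ from $g$ as in Lemma~\ref{lem:block}. For each silent gap, we require that $\psi_k$ vanish at each zero of $\varphi_k$ in $[t_k,t_{k+1}]$, to at least the same order. These are $q$ homogeneous linear conditions on $q+1$ coefficients, so they have a non-trivial solution. For this solution $g_j\ne0$.

On the closure of each silent gap, $\psi_k/\varphi_k$ now extends to a continuous function. There is thus $C>0$ such that $|\psi_k|\le C|\varphi_k|$ on all silent gaps, and so $\varphi_k+\psi_k/C\le0$ there. By Lemma~\ref{lem:block}, the parameter $(\mu_i,(h_{im}+g_m/C)_m)$ is equivalent to the true one. Hence $j\notin I$.
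\end{proof}

\section{Proofs of Corollaries~\ref{cor:count} and~\ref{cor:long}}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:count}]
The first gap is active, and by (P2) so is every gap that ends with an event of type $i$. The events of each interval $[T^i_{k-1},T^i_k)$, with $T^i_k\le T$, therefore form a union of blocks. It follows that $|\Gamma_{[d]}(S)|\ge\min_jc_j$ for every non-empty $S$. If $\min_jc_j\ge d$, then $[d]$ is matchable. If $\min_jc_j\ge d+1$, there is in addition no tight set, so $[d]$ is rigid. We conclude by Theorems~\ref{th:exp} and~\ref{th:an}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:long}]
Almost surely, the conclusion of Theorem~\ref{th:an} holds for all $i$ and all integers $T$ simultaneously. Let $i\in J_\infty$. For large $k$, the interval $[T^i_{k-1},T^i_k)$ contains only events with types in $J_\infty$. Since the process does not explode, each $j\in J_\infty$ occurs in infinitely many of these intervals. For large $T$, each $j\in J_\infty$ thus occurs in at least $d+1$ blocks of $\cB(J_\infty)$, and $J_\infty$ is rigid. This proves the first point.

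For the second point, construct $N$ by thinning independent Poisson measures on $\RR\times\RR_+$. From the same measures, construct the stationary linear Hawkes process $\bar N$ with baselines $\mu_i$ and kernels $h_{ij}^+$. It exists and has finite mean intensities under the spectral radius condition \citep[Theorem 7]{Bremaud1996}. Its construction commutes with time shifts, so it is ergodic. By induction on the events of $N$, each of them is an event of $\bar N$ of the same type. Hence
\[
\lambda^i(t)\ge\mu_i-W(t),\qquad W(t)=\sum_{j=1}^d\int_{(-\infty,t]}h_{ij}^-(t-s)\dd\bar N^j(s),
\]
and $W$ is stationary and ergodic with finite mean.

By the cluster representation of $\bar N$ \citep{Hawkes1974}, $W(0)$ has the law of a sum $\sum_xw(x)$ over a Poisson process of clusters $x$, where $w(x)\geq0$ is the contribution of the cluster. If $\Pi$ denotes the intensity measure of this process, then $\int w\dd\Pi<\infty$. Choose $\eta>0$ such that $\int_{\{w\le\eta\}}w\dd\Pi<\mu_i/4$. With probability $\exp(-\Pi(w>\eta))>0$, no cluster has $w>\eta$. Independently, by Markov's inequality, the other clusters contribute less than $\mu_i/2$ with probability at least $1/2$.

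Thus $\PP(W(0)<\mu_i/2)>0$. By the ergodic theorem, almost surely $\lambda^i>\mu_i/2$ on a set of times of infinite Lebesgue measure. Hence $\Lambda^i(\infty)=\infty$, which implies that $N^i$ has infinitely many events almost surely.
\end{proof}

\end{document}
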